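# On the Time Scales of the EM-ML Algorithm for PET Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood gap of the EM-ML algorithm is known to be $o(k^{-1})$ on each problem, and at most $(\log B)/k$ on all problems with $B$ pixels when the initial image is uniform. We prove a bound that is uniform over problems and also improves the decay. For any system matrix and data there is a set $\mathcal T$ of at most $2^{O(B)}$ time scales such that, from the uniform start, the gap at every iteration $k\ge1$ is at most
$$2\log B\cdot\max_{T\in\mathcal T}\frac1T\log\Big(1+\frac{T^2}{k^2}\Big).$$
The positions of the time scales depend on the problem. The bound on their number does not depend on the conditioning, the counts, or the number of detector tubes. It follows that the gap is $O(k^{-2})$ on each problem, and that the total distance travelled by the images is bounded in terms of $B$ alone. We show that the order of the profile is optimal at both ends, and that the worst-case number of time scales and the worst-case distance are both $2^{\Theta(B)}$.

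**Keywords:** positron emission tomography, expectation-maximization, convergence rate, condition-free bounds

## I. Iteration Scheme and Likelihood Gap

A PET problem has $B\ge2$ pixels, finitely many tubes, detection probabilities $p_{bd}\ge0$ with $\sum_dp_{bd}=1$, and counts $n_d^*\ge0$ with $\sum_dn_d^*=1$. Each tube with $n_d^*>0$ is assumed to have $p_{bd}>0$ for some $b$, and sums weighted by $n_d^*$ run over these tubes. For a vector $\lambda\in\mathbb R^B$ write $\lambda_d^*=\sum_b\lambda_bp_{bd}$. Up to a constant, the log-likelihood of an image $\lambda\ge0$ is
$$\ell(\lambda)=\sum_dn_d^*\log\lambda_d^*-\sum_b\lambda_b .$$
The EM-ML algorithm [1] computes $\lambda^{k+1}=U\lambda^k$, where
$$(U\lambda)_b=\lambda_b\,g_b(\lambda),\qquad g_b(\lambda)=\sum_d\frac{n_d^*}{\lambda_d^*}\,p_{bd}.$$
The map $U$ is scale invariant and takes values in the probability simplex $\mathcal P_B$. We therefore take a strictly positive $\lambda^0\in\mathcal P_B$, and put
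$$R=\max_b\log(1/\lambda_b^0).$$
Then $R\ge\log B$, with equality for the uniform start.

The iterates converge to a maximizer $\widehat\lambda$ of $\ell$ [2, 3, 5]. By the Karush-Kuhn-Tucker conditions, the numbers $s_b=1-g_b(\widehat\lambda)$ satisfy $s_b\ge0$ and $s_b\widehat\lambda_b=0$. Define the likelihood gap and the Kullback discrimination by
$$F(\lambda)=\ell(\widehat\lambda)-\ell(\lambda),\qquad\Delta_k=F(\lambda^k),\qquad \mathcal D(\mu,\lambda)=\sum_b\Big(\mu_b\log\frac{\mu_b}{\lambda_b}-\mu_b+\lambda_b\Big).$$
A problem is *consistent* if $n^*=\lambda^*$ for some $\lambda\ge0$. In that case $\Delta_k=\mathcal D(n^*,\lambda^{*k})$.

Gregor, Olesen, and Thomason [6] proved that $\mathcal D(n^*,\lambda^{*k})$, $\mathcal D(\lambda^{k+1},\lambda^k)$ and $\|\lambda^{k+1}-\lambda^k\|_1^2$ are $o(k^{-1})$. Their argument uses consistency. For arbitrary data one has $\sum_k\Delta_k\le R$, and hence $\Delta_k\le R/(k+1)$. This follows from a lemma of Iusem [5] and was made explicit in [7, 8]. The recent framework [9] gives the same order. For related methods, errors of order $k^{-1}$ in the iterates near a degenerate boundary solution are studied in [10, 11], with constants that depend on the problem.

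The convergence $k\Delta_k\to0$ is not uniform over problems, because a slow phase can occur arbitrarily late. Our result is that the number and shape of the slow phases can nevertheless be controlled uniformly. Let
$$\omega(u)=u\log(1+u^{-2}),\qquad u>0 .$$
This function is less than 1. It behaves like $2u\log(1/u)$ at zero and like $1/u$ at infinity. Theorem 1 shows that
$$k\Delta_k\le2R\,\max_{T\in\mathcal T}\omega(k/T)\qquad\text{for all }k\ge1,\tag{1}$$
where $\mathcal T$ has $O(6^B\log(BR))$ elements. No consistency, uniqueness, or strict complementarity is assumed. The theorem does not locate the time scales, so it gives no better numerical guarantee at an iteration fixed in advance. Section V shows that the shape of $\omega$ and the exponential dependence on $B$ are both necessary.

The closest idea we know is the observation of Vavasis and Ye [12] that the central path of a linear program has boundedly many curved portions. The extent of those portions depends on a condition number. Bounds on trajectory length that depend only on the dimension are known for Euclidean gradient methods [13, 14], and finite length of individual mirror flow trajectories is studied in [15].

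Throughout, $C$ denotes an absolute constant that may change between occurrences.

## II. Comparison Inequalities

We use Pinsker's inequality $\|\mu-\lambda\|_1^2\le2\mathcal D(\mu,\lambda)$ on $\mathcal P_B$. We also use the standard comparison, for $u\ge0$ and $v>0$,
$$(\sqrt u-\sqrt v)^2\le u\log\frac uv-u+v\le(\sqrt u-\sqrt v)^2\Big(3+\log^+\frac uv\Big).\tag{2}$$
To verify (2), write the middle term as $v(2r^2\log r-r^2+1)$ with $r=\sqrt{u/v}$, and apply $1-1/r\le\log r\le r-1$. For the upper bound when $r>1$, first split $2r^2=2(r-1)^2+(4r-2)$.

The first proposition goes back to Cover [4] and to Csiszár and Tusnády [3]. We need it for unnormalized $\mu$.

**Proposition 1** *If $\mu\ge0$ and $F(\mu)<\infty$, then*
$$\mathcal D(U\mu,\mu)\le F(\mu)-F(U\mu),\tag{3}$$
$$\mathcal D(U\mu,\lambda^k)-\mathcal D(U\mu,\lambda^{k+1})\ge\Delta_k-F(\mu).\tag{4}$$

**Proof:** Let $\pi_{bd}=\mu_bp_{bd}n_d^*/\mu_d^*$, whose marginals are $U\mu$ and $n^*$. Put
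$$Z=\sum_b(U\mu)_b\log g_b(\mu)=\mathcal D(U\mu,\mu)+1-\|\mu\|_1 .$$
Jensen's inequality gives
$$\sum_dn_d^*\log\frac{(U\mu)_d^*}{\mu_d^*}=\sum_dn_d^*\log\sum_b\frac{\pi_{bd}}{n_d^*}g_b(\mu)\ge Z,$$
which is (3).

If $(U\mu)_b>0$, then $\lambda_b^k>0$ for all $k$, and
$$\frac{g_b(\lambda^k)}{g_b(\mu)}=\sum_d\frac{\pi_{bd}}{(U\mu)_b}\,\frac{\mu_d^*}{\lambda_d^{*k}} .$$
By Jensen's inequality again, the left side of (4) is
$$\sum_b(U\mu)_b\log g_b(\lambda^k)\ge Z+\sum_dn_d^*\log\frac{\mu_d^*}{\lambda_d^{*k}}=\mathcal D(U\mu,\mu)+\Delta_k-F(\mu).\qquad\square$$

**Corollary 1** *The sequence $\{\Delta_k\}$ is nonincreasing, $\sum_k\Delta_k\le R$, and $\Delta_k\le R/(k+1)$. For $\mu$ as above and $m\ge1$,*
$$\Delta_{k+m}\le F(\mu)+\mathcal D(U\mu,\lambda^{k+1})/m.\tag{5}$$
*If $M_b^k=\sup_{j>k}\lambda_b^j$ and $\lambda_b^{k+1}>0$, then*
$$M_b^k\log(1/\lambda_b^{k+1})\le R.\tag{6}$$

**Proof:** Monotonicity follows from (3). Summing (4) gives (5), and with $\mu=\widehat\lambda$ it gives $\sum_k\Delta_k\le\mathcal D(\widehat\lambda,\lambda^0)\le R$. For $j>k$, sum (4) with $\mu=\lambda^{j-1}$ over the indices $0,\dots,k$. This yields $\mathcal D(\lambda^j,\lambda^{k+1})\le\mathcal D(\lambda^j,\lambda^0)$, so $\sum_b\lambda_b^j\log(1/\lambda_b^{k+1})\le R$. Every term is nonnegative, and (6) follows. $\square$

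Let $\phi(t)=t-1-\log t$. The definition of $s_b$ gives
$$F(\lambda)=\sum_dn_d^*\,\phi(\lambda_d^*/\widehat\lambda_d^*)+\sum_bs_b\lambda_b .$$
We compare $F$ with the function
$$G(h)=\sum_dn_d^*\,\psi(h_d^*/\widehat\lambda_d^*)+\sum_bs_b|h_b|,\qquad\psi(u)=\frac{u^2}{1+|u|},$$
which is finite on all of $\mathbb R^B$.

**Proposition 2** *The function $G$ is convex and even, $\sqrt G$ is subadditive, and $G(th)\ge t^2G(h)$ for $0\le t\le1$. For $\lambda\ge0$,*
$$G(\lambda-\widehat\lambda)\le2F(\lambda).\tag{7}$$
*If $w\ge\theta z\ge0$ with $0<\theta\le1$, then*
$$F(w)\le F(z)+\big(3+6\log(1/\theta)\big)\,G(w-\widehat\lambda).\tag{8}$$

**Proof:** The function $\psi$ is convex and even, and $\psi(u)/u^2$ decreases in $|u|$. Hence $\psi(tu)\ge t^2\psi(u)$ and $\sqrt\psi$ is subadditive. The same holds for $|u|$. The first assertions follow, using Minkowski's inequality for subadditivity.

Inequality (7) follows from $\phi(1+u)=\int_0^u\frac{r}{1+r}\,dr\ge\psi(u)/2$ and $s_b\widehat\lambda_b=0$.

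For (8), assume $F(z)<\infty$, fix a tube, and put $t=w_d^*/\widehat\lambda_d^*$ and $t'=z_d^*/\widehat\lambda_d^*$. If $t\ge1/2$, then $\phi(t)\le(t-1)^2/t\le3\psi(t-1)$. If $t<1/2$, then $\psi(t-1)\ge1/6$, and $t\ge\theta t'$ gives
$$\phi(t)\le\phi(t')+\tfrac12+\log(1/\theta)\le\phi(t')+\big(3+6\log(1/\theta)\big)\psi(t-1).$$
Sum over the tubes and add $\sum_bs_bw_b=\sum_bs_b|w_b-\widehat\lambda_b|$. $\square$

## III. Halving Times

We now find a finite set of levels of the gap, away from which the gap halves quickly. By (5), it suffices to find an image $y$ with a much smaller gap for which $\mathcal D(Uy,\lambda^{k+1})$ is small. The obstacle is that some pixels of $\lambda^{k+1}$ may lie very far below their future values, and $Uy$ must put little mass on those pixels.

Define the set of *dormant* pixels at iteration $k$ by
$$E_k=\{b:\lambda_b^{k+1}\le\Delta_kM_b^k\}.$$
To each set $E$ that occurs in this sequence, assign an *anchor* $z$.

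- If $E$ occurs for the last time at iteration $j$, let $z=\lambda^j$.
- If $E$ occurs infinitely often, let $z=\widehat\lambda$. In this case $z_b=0$ on $E$, because $\Delta_k\to0$.

There are at most $2^B$ anchors.

Let $z$ be an anchor, and let $\sigma\in\{-1,0,1\}^B$ be a nonzero sign vector such that $z_b>0$ wherever $\sigma_b=-1$. On the cone $K_\sigma=\{h:h_b=\sigma_b|h_b|\text{ for all }b\}$, the function
$$\nu_z(h)=\frac1B\Big(\sum_{h_b>0}h_b+\sum_{h_b<0}\frac{|h_b|}{z_b}\Big)$$
is linear. Put
$$\gamma(z,\sigma)=\min\{G(h):h\in K_\sigma,\ \nu_z(h)=1\}.$$
Let $\Gamma$ consist of the number 1 and all values $F(z)$ and $\gamma(z,\sigma)$ that lie in $(0,1)$. Then $|\Gamma|\le6^B+1$. With $A=324$, define
$$H(\delta)=\max_{\gamma\in\Gamma}\frac{e^{-\delta/(A\gamma)}}{\sqrt{\gamma\delta}} .$$

The next proof uses a sign-preserving decomposition of the kind introduced by Rockafellar [16]. The numbers $\gamma(z,\sigma)$ resemble those that determine Hoffman's constant [17, 18], which Zhao [7] used to obtain an error bound for this problem. Here we keep all of them, not only the worst one.

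**Proposition 3** *If $\delta=\Delta_k\in(0,1)$, then $\Delta_{k+m}\le\delta/2$ for some $m\le2000\,BR\,H(\delta)$.*

**Proof:** Let $\gamma_-\le\delta<\gamma_+$ be consecutive elements of $\Gamma\cup\{0\}$. If $\delta<A\gamma_-$, then $H(\delta)\ge1/(e\delta)$, and $m=\lfloor2R/\delta\rfloor$ suffices by Corollary 1. So assume $\delta\ge A\gamma_-$, and set
$$\eta=\sqrt{\delta/\gamma_+},\qquad\theta=\max\{\sqrt\delta,\ e^{1-\delta/(A\gamma_-)}\},\qquad\rho=\eta+\theta .$$
The exponential is read as 0 if $\gamma_-=0$. Note that $\theta\le1$ and $\sqrt\delta\le\rho/2$.

Write $x=\lambda^k$, $E=E_k$ and $M_b=M_b^k$, and let $z$ be the anchor of $E$. Since $F(z)\le\delta<\gamma_+$, the definition of $\Gamma$ forces $F(z)\le\gamma_-<\delta$. Thus $z$ is either $\widehat\lambda$ or a strictly later iterate. Both $\Delta_j$ and $M_b^j$ are nonincreasing in $j$, so
$$z_b,\ (Ux)_b,\ (Uz)_b\le M_b\ \text{ for all }b,\qquad (Ux)_b,\ (Uz)_b\le\delta M_b\ \text{ for }b\in E.\tag{9}$$

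*Step 1: decomposing $x-z$.* We have $\nu_z(x-z)\le1$. Start with $h''=x-z$. As long as $h''\ne0$ and its sign vector $\sigma$ satisfies $\gamma(z,\sigma)<\gamma_+$, choose a minimizer $f$ in the definition of $\gamma(z,\sigma)$. Then $G(f)\le\gamma_-$. Subtract from $h''$ the largest multiple of $f$ that leaves it in $K_\sigma$.

Each subtraction shrinks the support, so the process stops. It produces $x-z=h'+h''$, with both vectors in the sign cone of $x-z$. The coefficients of the subtracted vectors sum to $\nu_z(h')\le1$. By convexity, $G(h')\le\gamma_-$. By Proposition 2,
$$\sqrt{G(h'')}\le\sqrt{2\delta}+\sqrt{2\gamma_-}+\sqrt{\gamma_-}\le2\sqrt\delta .$$
The stopping rule and $\nu_z(h'')\le1$ give $G(h'')\ge\gamma_+\nu_z(h'')^2$. Hence $\nu_z(h'')\le2\eta$.

*Step 2: the comparison image.* Put
$$w=z+(1-\theta)h',\qquad y=(x+3w)/4 .$$
The vectors $z+h'$, $w$ and $y$ lie coordinatewise between $z$ and $x$. In particular, $w\ge\theta z$. Also $G(w-\widehat\lambda)\le(\sqrt2+1)^2\gamma_-\le6\gamma_-$. By (8),
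$$F(w)\le36\gamma_-\big(1+\log(1/\theta)\big)\le\delta/9 ,$$
so $F(y)\le\delta/3$ by convexity. Since $x-y=\frac34(h''+\theta h')$, we have $\nu_z(x-y)\le2\rho$. Therefore
$$\|x-y\|_1\le2B\rho,\qquad\sum_{y_b>x_b}\frac{y_b-x_b}{z_b}\le2B\rho.\tag{10}$$

*Step 3: the discrimination.* Let $u=Uy$ and $v=Ux=\lambda^{k+1}$. Pixels with $v_b=0$ see no tube with a positive count, so they have $u_b=0$ and can be ignored. From $y\ge x/4$, $y\ge3\theta z/4$ and $y\le x+z$ we get
$$u_b\le(x_b+z_b)g_b(y)\le4\delta^{-1/2}\big((Ux)_b+(Uz)_b\big).$$
By (9) and the definition of $E$,
$$u_b\le8\sqrt\delta\,M_b\ \text{ for }b\in E,\qquad u_b/v_b\le8\delta^{-3/2}\ \text{ for }b\notin E.\tag{11}$$

Write $\sqrt{u_b}-\sqrt{v_b}=\sqrt{y_b}-\sqrt{x_b}+\varepsilon_b$. By (2) and (3),
$$\|\varepsilon\|_2\le\sqrt{F(x)}+\sqrt{F(y)}\le2\sqrt\delta .$$
With (10), this gives $\sum_b(\sqrt{u_b}-\sqrt{v_b})^2\le4B\rho+8\delta$. Hence (2) yields
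$$\mathcal D(u,v)\le12B\rho+24\delta+\sum_{u_b>v_b}(\sqrt{u_b}-\sqrt{v_b})^2\log\frac{u_b}{v_b}.$$

In the last sum, $\log(u_b/v_b)\le R/M_b$ by (6). By (11), the terms with $b\in E$ total at most $8BR\sqrt\delta$. In the other terms,
$$(\sqrt{u_b}-\sqrt{v_b})^2\le2(y_b-x_b)_++2\varepsilon_b^2 .$$
On the first part bound the logarithm by $R/z_b$, and on the second by $\log(8\delta^{-3/2})$. By (10), these terms total at most
$$4BR\rho+8\delta\log(8\delta^{-3/2})\le4BR\rho+24\sqrt\delta .$$
Since $\delta\le\sqrt\delta\le\rho/2$ and $BR\ge2R\ge1$, we conclude that $\mathcal D(u,v)\le60BR\rho$.

*Step 4: the time.* By (5), the choice $m=\lceil360BR\rho/\delta\rceil$ gives $\Delta_{k+m}\le\delta/3+\delta/6$. Using $\gamma_+$ and $\gamma_-$ in the definition of $H$,
$$\frac\rho\delta\le\frac{2\eta+e^{1-\delta/(A\gamma_-)}}{\delta}\le(2e^{1/A}+e)H(\delta)\le5H(\delta).$$
Thus $m\le361BR\rho/\delta\le2000BR\,H(\delta)$. $\square$

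## IV. Time Scales

**Theorem 1** *For every problem with $B\ge2$ pixels and every strictly positive start, there is a set $\mathcal T\subset(0,\infty)$ with $|\mathcal T|\le C\,6^B\log(BR)$ such that*
$$\Delta_k\le2R\,\max_{T\in\mathcal T}\frac1T\log\Big(1+\frac{T^2}{k^2}\Big)\qquad\text{for all }k\ge1 .$$

**Proof:** Suppose first that $0<\Delta_k<1$. Let $k_0\le R$ be the first index with gap below 1. Let $k_{i+1}$ be the first index with gap at most $\Delta_{k_i}/2$. If $k_i\le k<k_{i+1}$, then $\Delta_{k_j}\ge2^{i-j}\Delta_k$ for $j\le i$. The function $\sqrt\delta\,H(\delta)$ is nonincreasing, and $H(\Delta_k)>1/2$ because $1\in\Gamma$. Proposition 3 therefore gives
$$k\le R+2000BR\sum_{j\le i}2^{-(i-j)/2}H(\Delta_k)\le L\,H(\Delta_k),\qquad L=7000BR .$$

Let $\gamma$ attain the maximum in $H(\Delta_k)$, and put $T=L/\gamma$ and $r=\Delta_k/\gamma$. The last inequality says that $re^{2r/A}\le T^2/k^2$. Since $e^{2r/A}-1\le re^{2r/A}$, we obtain $r\le\frac A2\log(1+T^2/k^2)$. Equivalently,
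$$k\Delta_k\le162L\,\omega(k/T).\tag{12}$$

It remains to reduce the constant by adding time scales. Let $J$ be the least positive integer with $2^J\ge R$ and $162L(2J+1)2^{-J}\le2R$. Then $J\le C\log(BR)$. Define
$$\mathcal T_0=\{1\}\cup\{L/\gamma:\gamma\in\Gamma\},\qquad\mathcal T=\{2^iT:T\in\mathcal T_0,\ i\in\mathbb Z,\ |i|\le J\}.$$
This set has the required size.

If $2^{-J}\le k/T\le2^J$ for some $T\in\mathcal T_0$, then $k/T'\in[1/2,1]$ for some $T'\in\mathcal T$. On that interval $\omega\ge1/2$, so (1) follows from $k\Delta_k\le R$. This covers every $k\ge1$ with $\Delta_k\ge1$, since then $k\le R$.

For any other $k$ with $\Delta_k>0$, inequality (12) holds with $u=k/T$ outside $[2^{-J},2^J]$. Put $u'=2^{-J}u$ if $u>2^J$, and $u'=2^Ju$ if $u<2^{-J}$. In both cases
$$\omega(u)\le(2J+1)2^{-J}\omega(u').$$
In the first case this follows from $\omega(u)\le1/u$ and $\omega(u')\ge(\log2)/u'$. In the second it follows from $\log(1+u^{-2})\le2J\log2+\log(1+u'^{-2})$ and $u'<1$. Since $u'=k/T'$ for some $T'\in\mathcal T$, the choice of $J$ gives (1). $\square$

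In the corollaries, $N=|\mathcal T|$.

**Corollary 2** *For every problem and every strictly positive start, $\Delta_k$, $\mathcal D(\lambda^{k+1},\lambda^k)$ and $\frac12\|\lambda^{k+1}-\lambda^k\|_1^2$ all obey the bound of Theorem 1. In particular, each is at most $2R(\max\mathcal T)/k^2$.*

**Proof:** Use (3), Pinsker's inequality, and $\log(1+t)\le t$. $\square$

Summability of $\Delta_k$ allows $k\Delta_k$ to exceed $\epsilon R$ at up to $2/\epsilon$ powers of two. For a given number of pixels and a given start, Theorem 1 makes this count logarithmic in $1/\epsilon$, uniformly over problems.

**Corollary 3** *For $0<\epsilon\le1$, all $k$ with $k\Delta_k>\epsilon R$ lie in the $N$ intervals $(\epsilon^2T/16,\ 16T/\epsilon^2)$, $T\in\mathcal T$. At most $N(1+4\log_2(4/\epsilon))$ of them are powers of two.*

**Proof:** We have $\omega(u)\le1/u$ and $\omega(u)\le2u\log(1+1/u)\le2\sqrt u$. Hence
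$$\omega(u)\le2\min(u,1/u)^{1/2}.\tag{13}$$
Both claims follow from (1). $\square$

**Corollary 4** *We have $\sum_{k\ge0}\mathcal D(\lambda^{k+1},\lambda^k)^{1/2}\le C\sqrt{RN\log(2N)}$. In particular, from the uniform start every problem satisfies*
$$\sum_{k\ge0}\|\lambda^{k+1}-\lambda^k\|_1\le C\,3^B .$$

**Proof:** By (3) and the Cauchy-Schwarz inequality, for $k\ge1$,
$$\sum_{i=k}^{2k-1}\mathcal D(\lambda^{i+1},\lambda^i)^{1/2}\le\sqrt{k\Delta_k}.\tag{14}$$
So the first series is at most $\sqrt R+\sum_{j\ge0}\sqrt{a_j}$, where $a_j=2^j\Delta_{2^j}$. Corollary 1 gives $\sum_ja_j\le2R$.

At most $CN\log(2N)$ indices $j$ lie within $4\log_2(2N)$ of some $\log_2T$. By the Cauchy-Schwarz inequality, they contribute at most $C\sqrt{RN\log(2N)}$. For the others, (1) and (13) give
$$\sqrt{a_j}\le2\sqrt R\sum_{T\in\mathcal T}2^{-|j-\log_2T|/4},$$
so they contribute at most $C\sqrt R$. Pinsker's inequality gives the last claim. $\square$

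## V. Lower Bounds

All problems in this section are consistent and start from the uniform image. We first show that neither end of the profile $\omega$ can be improved, even if the constants are enlarged.

**Proposition 4** *Let $\widetilde\omega$ be positive and continuous on $(0,\infty)$ and tend to zero at both ends. Suppose there are constants $K$ and $N$ such that every consistent three-pixel problem satisfies*
$$k\Delta_k\le K\max_{T\in\mathcal T}\widetilde\omega(k/T)\qquad(k\ge1)$$
*for some $\mathcal T$ with $|\mathcal T|\le N$. Then $\widetilde\omega/\omega$ tends to zero neither at $0$ nor at $\infty$.*

**Proof:** For $0\le m\le1/2$, let $a=(-m,m,1)$. Use four tubes with
$$p_{b,\pm}=\tfrac14(1\pm a_b/2),\qquad p_{b3}=m^2\mathbf 1_{b=3},\qquad p_{b4}=\tfrac12-p_{b3}.$$
Generate the data from the image $(1,0,m)/(1+m)$, so that $n_3^*=m^3/(1+m)$. On $\mathcal P_3$,
$$F(\lambda)=-\tfrac14\log\big(1-\tfrac14\langle a,\lambda\rangle^2\big)+n_3^*\,\phi\big((1+m)\lambda_3/m\big)+O(m^4).\tag{15}$$
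All three terms are nonnegative, and the last two are absent when $m=0$.

For $m=0$, symmetry gives $\lambda^k\to(\frac12,\frac12,0)$. The update satisfies $\lambda_3^{k+1}\ge\lambda_3^k(1-\lambda_3^k/8)$, so $\lambda_3^k\ge1/(3+k/7)$. Thus $\liminf k^2\Delta_k>0$, which proves the assertion at infinity.

Now fix a small $\tau>0$, let $m\to0$, and take $k=\lceil\tau/n_3^*\rceil$. Define $y\in\mathcal P_3$ by $y_1-y_2=\tau$ and $y_3=m\tau$. Then $kF(y)\to\tau\phi(\tau)$ by (15), and $Uy-y\to0$ by (3). For fixed $j$, summing (4) gives
$$\mathcal D(Uy,\lambda^k)\le\mathcal D(Uy,\lambda^j)+kF(y).$$
The iterate $\lambda^j$ is continuous in $m$ at 0, since tube 3 contributes exactly $n_3^*$ to each update of pixel 3. Letting $m\to0$ and then $j\to\infty$, we obtain
$$\limsup_{m\to0}\mathcal D(Uy,\lambda^k)\le\tau^2+\tau\phi(\tau)\le\tau\log(1/\tau).$$
By Pinsker's inequality, $\limsup|\lambda_1^k-\lambda_2^k|\le\tau^{1/3}$ for small $\tau$. Also $\langle a,\lambda^k\rangle^2\le16R/k=O(m^3)$. Hence $\limsup\lambda_3^k/m\le\tau^{1/3}$, and (15) gives
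$$\liminf_{m\to0}k\Delta_k\ge\tau\phi(\tau^{1/3})\ge\tfrac14\tau\log(1/\tau).$$

Pass to a sequence $m\to0$ along which each of the at most $N$ products $Tn_3^*$ converges in $[0,\infty]$. Limits equal to $0$ or $\infty$ contribute nothing to the assumed bound. So for all small $\tau$,
$$\tfrac14\tau\log(1/\tau)\le K\max_t\widetilde\omega(\tau/t),$$
where $t$ ranges over the remaining finitely many limits. This rules out $\widetilde\omega=o(\omega)$ at zero. $\square$

To bound the number of time scales from below, we make EM-ML follow a path of maximum entropy points. For continuous Fisher-Rao flows of linear programs, the corresponding central path property is known; see [19]. Let $S(z)=-\sum_bz_b\log z_b$.

**Proposition 5** *Suppose that $\Pi=\{z\in\mathcal P_B:\langle a_i,z\rangle=0,\ 1\le i\le I\}$ contains a point with $z_1=0$. For $t>0$, let $z(t)$ maximize $S$ on $\{z\in\Pi:z_1\le t\}$. There are consistent problems indexed by small $\alpha>0$, and indices $k_\alpha(t)\ge1$ that are nonincreasing in $t$, such that $\lambda^{k_\alpha(t)}\to z(t)$ as $\alpha\to0$. Moreover, for $t>t'>t''>0$,*
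$$\liminf_{\alpha\to0}\frac{k_\alpha(t'')}{k_\alpha(t)}\ge\frac{\|z(t')-z(t'')\|_1^2}{2R}\Big(\frac t{t'}\Big)^2.\tag{16}$$

**Proof:** Scale so that $|a_{ib}|\le1$. Put $a_0=(1,0,\dots,0)$, $\alpha_0=\alpha^2$, and $\alpha_i=\alpha$ for $i\ge1$. With $c=1/(2I+2)$, use tubes $(i,\pm)$, $0\le i\le I$, with counts $c$ and detection probabilities $c(1\pm\alpha_ia_{ib})$. Any point of $\Pi$ with $z_1=0$ fits these data.

For $\lambda\in\mathcal P_B$ and $u_i=\langle a_i,\lambda\rangle$, direct calculation gives
$$F(\lambda)=-c\sum_i\log(1-\alpha_i^2u_i^2),\qquad g_b(\lambda)=1-\sum_i\xi_i(a_{ib}-u_i),\qquad\xi_i=\frac{2c\alpha_i^2u_i}{1-\alpha_i^2u_i^2}.$$
Here $g_b-1=O(\alpha^2)$, $(g_b-1)^2=O(\alpha^2F)$, and $0\le\xi_0=O(\alpha^4)$. Expand $\log g_b$ and use $\sum_k\Delta_k\le R$. Uniformly in $k$,
$$\log(\lambda_b^k/\lambda_b^0)=\beta^k-\sum_i\Xi_i^ka_{ib}+O(\alpha^2),$$
where $\beta^k$ and $\Xi_i^k$ do not depend on $b$, and $0\le\Xi_0^k=O(k\alpha^4)$. Consequently, for $z,\bar z\in\Pi$,
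$$S(\bar z)-S(z)=\mathcal D(z,\lambda^k)-\mathcal D(\bar z,\lambda^k)+\Xi_0^k(\bar z_1-z_1)+O(\alpha^2).\tag{17}$$

Let $k_0=\lceil\alpha^{-3}\rceil$, and let $k_\alpha(t)$ be the first $k\ge k_0$ with $\lambda_1^k\le t$. It exists because $\Delta_k\to0$. For $k\ge k_0$ and $i\ge1$, the bound $\Delta_k\le R/k$ gives $u_i^2=O(\alpha)$. So any subsequential limit $\bar z$ of $\lambda^{k_\alpha(t)}$ lies in $\Pi$ and has $\bar z_1\le t$. Along that subsequence, $\mathcal D(\bar z,\lambda^{k_\alpha(t)})\to0$.

Along a further subsequence, one of two cases holds. Either $k_\alpha(t)=k_0$, in which case $\Xi_0^{k_0}\to0$. Or $k_\alpha(t)>k_0$, in which case $\bar z_1=t$, because steps are $O(\alpha^2)$. In both cases (17) shows that $\bar z=z(t)$.

If $k_\alpha(t)>k_0$, the gap at the preceding iteration is at least $c\alpha^4t^2$. Hence
$$\limsup\alpha^4k_\alpha(t)\le R/(ct^2).$$
For $y=z(t')$ we have $F(y)\le(c+o(1))\alpha^4t'^2$. Also $Uy\to y$ with the same support, so $\mathcal D(Uy,\lambda^{k_\alpha(t')})\to0$. Summing (4) from $k_\alpha(t')$ to $k_\alpha(t'')-1$ and applying Pinsker's inequality gives
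$$\liminf\alpha^4k_\alpha(t'')\ge\|z(t')-z(t'')\|_1^2/(2ct'^2).$$
The two estimates imply (16). $\square$

Next we build a staircase with $2^n$ equal steps from $O(n)$ minima. The use of sums and minima with widely separated coefficients is inspired by Allamigeon, Benchimol, Gaubert, and Joswig [20].

For $X>1$ and $u,v\ge0$, let $W_0(u,v)=\min(u,v)$. With $Y=X^{3^j}$, define
$$W_{j+1}(u,v)=\min(W',2^ju)+Y^{-2}W',\qquad W'=W_j\big(u+\min(Yv,Y^2u),\ v+\min(Y^2v,Yu)\big).$$
Each $W_j$ is nondecreasing in both arguments, is homogeneous of degree one, and is evaluated with $3j+1$ minima. Let
$$\mathcal C_0=\{0\},\qquad\mathcal C_{j+1}=(\mathcal C_j-2\cdot3^j)\cup(\mathcal C_j+2\cdot3^j).$$
The set $\mathcal C_j$ has $2^j$ points. They lie in $[1-3^j,3^j-1]$ and are at least 4 apart.

**Proposition 6** *For $r\notin\mathcal C_j$, we have $W_j(1,X^r)\to\#\{c\in\mathcal C_j:c<r\}$ as $X\to\infty$.*

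**Proof:** Call the right side $N_j(r)$. The case $j=0$ is clear. Assume the claim for $j$. By monotonicity it also holds with $X^{r+o(1)}$ in place of $X^r$. Let $r\notin\mathcal C_{j+1}$.

If $r<-3^j$, the arguments in $W'$ are $1+o(1)$ and $(1+Y^2)X^r$. So both $W'$ and $W_{j+1}$ tend to $N_j(r+2\cdot3^j)=N_{j+1}(r)$.

If $r>3^j$, the arguments are $1+Y^2$ and $X^r+Y$. Then $Y^{-2}W'\to N_j(r-2\cdot3^j)$, while $W'\ge W_j(1,Y)\to2^j$. So $W_{j+1}\to2^j+N_j(r-2\cdot3^j)=N_{j+1}(r)$.

The limits at $r=\pm(3^j+\frac12)$ both equal $2^j$, so monotonicity settles the case $|r|\le3^j$. $\square$

Two interlaced staircases now force a zigzag. Related behavior of Tikhonov paths appears in [21].

**Theorem 2** *Let $n\ge3$, $B\ge18n+12$, and $K>0$. There is a consistent problem with $B$ pixels such that, from the uniform start:*

*(a) $\sum_k\|\lambda^{k+1}-\lambda^k\|_1\ge2^{n/2}/3$;*

*(b) every finite set $\mathcal T$ with $k\Delta_k\le K\max_{T\in\mathcal T}\omega(k/T)$ for all $k\ge1$ has at least $2^{n-1}$ elements.*

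**Proof:** Put $\epsilon=(20\cdot2^n)^{-1/2}$. For $q\in\mathbb R_+^3$, $u=q_1+q_2+q_3$ and $\zeta\ge0$, consider the constraints
$$q_1+\epsilon(q_2-q_3)\le2\epsilon^2W_n(u,X^2\zeta),\qquad q_1-\epsilon(q_2-q_3)\le2\epsilon^2W_n(u,\zeta).\tag{18}$$

*Step 1: the zigzag.* Let $q(\zeta)$ maximize the entropy on $\mathcal P_3$ subject to (18). List the numbers $X^{c\pm1}$, $c\in\mathcal C_n$, as $\zeta_1>\dots>\zeta_{2^{n+1}}$. Consecutive ratios are at least $X^2$. By Proposition 6, the two values of $W_n$ in (18) at these levels tend alternately to pairs $(i,i)$ and $(i,i-1)$, with $1\le i\le2^n$.

Consider the point of $\mathcal P_3$ where both constraints are tight. Its limit has $0<q_1\le1/10$ and $q_2,q_3\ge2/5$, and $q_2-q_3$ equals $0$ and $\epsilon$ alternately. In the coordinates $(q_1,q_2-q_3)$, the entropy gradient is
$$\Big(\log\frac{\sqrt{q_2q_3}}{q_1},\ -\frac12\log\frac{q_2}{q_3}\Big).$$
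At the limit, its first entry is at least $\log4>5/4$, and its second has absolute value at most $5\epsilon/4$. So it lies strictly inside the cone generated by the constraint normals $(1,\pm\epsilon)$. For large $X$, the tight point is therefore $q(\zeta_i)$, and
$$\|q(\zeta_i)-q(\zeta_{i+1})\|_1>0.9\epsilon .$$

*Step 2: the polytope.* Replace each minimum $\min(f,f')$ in (18) by a variable $m\ge0$ with equations $m+s=f$ and $m+s'=f'$, where $s,s'\ge0$ are new slack variables. Add a nonnegative slack for each of the two inequalities. This gives homogeneous linear equations in $\zeta$, $q$ and a vector $\chi\ge0$ with $18n+8$ entries.

All coefficients in the recursion for $W_n$ are nonnegative. By induction, each variable $m$ is at most the true value of its minimum, and the true values satisfy the equations for the minima. Hence a suitable $\chi$ exists exactly when (18) holds. Every such $\chi$ has norm $O(u+\zeta)$ for fixed $n$ and $X$.

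For $\kappa>0$, let $\Pi$ consist of the resulting vectors $(\kappa\zeta,\kappa\chi,q)$ of total mass one. If $B>18n+12$, append coordinates constrained to be zero. The choice $\zeta=0$, $q_1=0$, $q_2=q_3$ shows that Proposition 5 applies.

Points of $\Pi$ with $z_1\le\kappa\zeta_i$ have mass $O(\kappa)$ outside $q$. Conversely, any $q\in\mathcal P_3$ satisfying (18) at $\zeta_i$ gives such a point after division by the total mass, which lies between $1$ and $1+O(\kappa)$. By continuity and strict concavity of the entropy, $z(\kappa\zeta_i)$ tends to $q(\zeta_i)$, padded with zeros, as $\kappa\to0$.

Choose $X$ large, then $\kappa$ small, and then $\alpha$ small. The indices $k_i=k_\alpha(\kappa\zeta_i)$ satisfy
$$\|\lambda^{k_{i+1}}-\lambda^{k_i}\|_1>0.9\epsilon,\qquad k_{i+2}/k_i\ge\epsilon^2X^4/(4R).\tag{19}$$
The total distance is thus at least $0.9(2^{n+1}-1)\epsilon\ge2^{n/2}/3$, which is (a).

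*Step 3: counting time scales.* Let $\mathcal T$ be as in (b), and let $Q>1$. Suppose that $[k,k']$ meets none of the intervals $(T/Q,TQ)$. By (13), for $j\ge0$ with $2^jk\le k'$,
$$2^jk\,\Delta_{2^jk}\le2KQ^{-1/2}\max(2^{-j},\,2^jk/k')^{1/2}.$$
Summing (14) over these blocks gives $\|\lambda^{k'}-\lambda^k\|_1\le C\sqrt K\,Q^{-1/4}$. Fix $Q$, depending only on $K$ and $n$, so that this is below $0.9\epsilon$. By (19), every $[k_i,k_{i+1}]$ then meets some $(T/Q,TQ)$.

Since $Q$ does not depend on $X$, we may take $X$ in Step 2 so large that $k_{i+2}/k_i>Q^2$ for all $i$. The intervals with $i=1,4,7,\dots$ then require distinct elements of $\mathcal T$. There are at least $(2^{n+1}-1)/3\ge2^{n-1}$ of them. $\square$

Together with Theorem 1 and Corollary 4, this shows that, from the uniform start, the worst-case number of time scales and the worst-case total distance are both $2^{\Theta(B)}$. The bases of the two exponentials are not determined here.
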